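\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\inprod}[2]{\langle #1, #2 \rangle}
\newcommand{\Ept}{{\mathbb E}}
\newcommand{\Prb}{{\mathbb P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Esm}{\mathcal{E}_{\mathrm{sm}}}
\newcommand{\Elip}{\mathcal{E}_{\mathrm{lip}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\topm}{\operatorname{top}}

\title{\LARGE \bf Locally Private Learning with Server Learning:\\ Trading Public Samples for Rounds of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
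Under local differential privacy, convex learning in a single round of communication can require exponentially many clients. A server with $\alpha^{-2}$ public samples avoids this obstacle, since it can reach excess risk $\alpha$ with no clients at all. Here we determine how much smaller the server's dataset can be when the server learns from it before and after hearing from the clients. For smooth convex losses, arbitrary data distributions and polynomially many clients, $\Theta(\alpha^{-4/3})$ server samples are necessary and sufficient for one round, and $\Theta(\alpha^{-8/7})$ for two. More generally, with $n_0$ server samples and $R$ rounds, the minimax excess risk in high dimension is $n_0^{-1+2^{-(R+1)}}/(R+1)^2$ for smooth losses and $1/((R+1)\sqrt{n_0})$ for nonsmooth losses, up to logarithmic factors. The lower bounds hold for all protocols, regardless of their computational cost.
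\end{abstract}

\section{Introduction}

Local Differential Privacy (LDP) allows a server to train a model on the data of clients who do not trust it \cite{KLNRS11,DJW18}. Every client randomizes its messages, so that the transcript says little about its sample.

The usual training procedure repeats three steps: 1) the server announces a model, 2) some clients return randomized gradients at that model, and 3) the server updates the model. For Lipschitz convex losses in dimension $d$ and privacy level $\varepsilon\le 1$, this reaches excess risk $\alpha$ with $\mathcal{O}(d/(\varepsilon^2\alpha^2))$ clients. However, the number of rounds grows polynomially in $1/\alpha$, and each round requires waiting for remote devices. Smith, Thakurta and Upadhyay \cite{STU17} asked whether this interaction is necessary.

\underline{\bf Background:} Dagan and Feldman \cite{DF20} showed that it is: a one-round protocol can need exponentially many clients even when the loss is smooth and convex. Three lines of work consider settings in which more can be done.

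$\bullet$ Restricting the loss: Polynomial approximation gives one-round protocols for very smooth losses and for generalized linear losses \cite{WGSX20}. In general, the number of clients remains superpolynomial in $d$ or $1/\alpha$.

$\bullet$ Adding public data and restricting the distribution: With public unlabeled samples, one round and polynomially many clients suffice for certain generalized linear models \cite{WZGX21} and for halfspaces \cite{SXW22}. These results rely on conditions on the distribution of the features.

$\bullet$ Adding a small trusted curator: In the hybrid model \cite{Blender17}, a few users hand their data to the server. Beimel et al.\ \cite{BKNSS20} constructed tasks that this model can solve although neither the curator nor the local users can solve them alone. For convex optimization the known results are negative. When rounds are not limited, public data does not improve the minimax rate, up to logarithmic factors, over the better of using only the public data and treating all data as private \cite{LLHR24}; see \cite{UMBGA24} for the central model.

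\underline{\bf Motivation:} These works leave the following problem open. {\em For general convex losses and arbitrary distributions, how many public samples does the server need in order to learn in one round, or in $R$ rounds, from polynomially many clients?} To our knowledge, the best bound available for one round was the trivial $\mathcal{O}(\alpha^{-2})$, which ignores the clients, and no lower bound in terms of the number of labeled public samples was known.

Our starting point is the Server Learning (SL) idea of Mai, La and Zhang \cite{MLZ22}, proposed for non-private federated learning with non-IID clients. Their server holds a dataset too small to train a good model. It pretrains on this dataset and then learns from it {\em incrementally}, that is, after each aggregation step instead of in parallel with the clients. The benefit is governed by the discrepancy between the server's gradient and the global gradient. We observe that one private gradient at a pretrained model can be used to shrink this discrepancy, by an amount that depends on how good that model is. Each round therefore improves the exponent of $n_0$ in the error.

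The optimization tools in our protocols are known. The server's update is the variance-reduced step of \cite{JZ13,XZ14}, whose use for saving communication goes back to \cite{SSZ14,LLMY17}. Convergence to accuracy $1/n$ within $\log\log n$ epochs was shown for sums of $n$ functions in \cite{SJM20}. For many rounds we use the sample reuse technique of Jin, Karmarkar, Sidford and Wang \cite{JKSW25}, who obtained the corresponding trade-off between full gradients and samples without privacy.

Our main technical work is in the lower bounds. They use pointer chasing \cite{NW93}, which was applied to LDP in \cite{JMR20}, and one of them uses a convex chain in the spirit of \cite{AS15,WS16,LLMY17}. Those chain bounds restrict either the oracle or the form of the updates. Here the server sees its sampled losses in full and the clients may send arbitrary functions of theirs. The multiscale instance that forces the exponent $1-2^{-(R+1)}$ appears to be new.

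\underline{\bf Contributions:} We settle the problem above, up to constant factors for any fixed number of rounds and up to logarithmic factors in general.

$\bullet$ For smooth convex losses, a simple protocol reaches excess risk $\alpha$ in {\em one} round with $\mathcal{O}(\alpha^{-4/3})$ server samples and $\mathcal{O}(d/(\varepsilon^2\alpha^2))$ clients, each of which sends one bit. With $R$ rounds, the exponent $4/3$ becomes $2^{R+1}/(2^{R+1}-1)$.

$\bullet$ Every one of these exponents is optimal. With a smaller server dataset, any protocol needs exponentially many clients in $d$.

$\bullet$ We characterize the minimax risk for all pairs $(n_0,R)$, with and without smoothness. For nonsmooth losses, a constant number of rounds gains only a constant factor over the server alone.

$\bullet$ The order of the steps matters. If the clients report in parallel with the server's learning, one round gains only a constant factor even for smooth losses.

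Section~\ref{sec_prob} describes the model and the protocol, and \S~\ref{sec_results} states the upper and lower bounds. The hard instances are built in \S~\ref{sec_hard}, and \S~\ref{sec_conclusion} concludes. Appendix~\ref{sec_proofs} contains the proofs.

\textbf{Notation}: We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\cX$ for the unit ball of $\mathbb{R}^d$, and $\Pi_\cX$ for the projection onto it. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $K=R+1$.

\section{Problem Formulation and Our Approach}\label{sec_prob}

We first define the protocols under study and then describe ours.

\subsection{Problem Formulation}

Given a known loss $\ell$ and an unknown distribution $P$, the goal is to solve
\begin{align}
\textstyle \min_{x\in\cX}\quad F(x)\triangleq \Ept_{z\sim P}[\ell(x;z)].
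\end{align}
Let $F^*$ be the optimal value. The server holds a dataset $\cD_0$ of $n_0\ge1$ samples, and each of $N$ clients holds one sample. All samples are drawn independently from $P$. The dataset $\cD_0$ needs no privacy protection.

In an {\em $R$-round protocol}, the server has a random seed and begins each round by broadcasting an arbitrary function of the seed, $\cD_0$ and all earlier messages. The clients then reply simultaneously. A reply takes values in a countable set, and its law depends on the client's sample, the broadcasts and the client's earlier replies. A client may speak in every round. After round $R$ the server outputs $\hat x\in\cX$.

The protocol is {\em $\varepsilon$-LDP} if, for every seed and every $\cD_0$, changing one client's sample changes the probability of each transcript by a factor of at most $e^{\varepsilon}$. The case $R=1$ is non-interactive LDP in which the clients' randomizers may depend on the public data.

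For a class of losses, the minimax excess risk is
\begin{align}
\textstyle \sup_{\ell}\ \inf_{\text{protocol}}\ \sup_P\quad \Ept F(\hat x)-F^*, \label{eq_minimax}
\end{align}
where the infimum is over $R$-round $\varepsilon$-LDP protocols.

\subsection{PSL Algorithm}

Algorithm~\ref{alg} is called {\em Private learning with Server Learning} (PSL). The server splits $\cD_0$ into $K$ folds of size $m=\lfloor n_0/K\rfloor$ and the clients into $R$ groups of size $S=\lfloor N/R\rfloor$. It pretrains on the first fold. In each round it obtains a private estimate of the gradient at its current model and then makes one pass over a new fold.

In \cite{MLZ22} the server descends its own empirical loss, which pulls the model toward the minimizer of that loss. In PSL the clients' estimate is used to re-center the server's gradients.

\begin{algorithm}[t]
\caption{\textsc{PSL}: Private Learning with Server Learning}\label{alg}
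\DontPrintSemicolon
$x_0=$ averaged projected SGD on fold $0$, started at $0$ with step size $m^{-1/2}$\;
\For{$t=1,\ldots,R$}{
  broadcast $x_{t-1}$ and an independent uniform unit vector $U_i$ for each client $i$ in group $t$\;
  \ForAll{$\mathrm{clients}~i~\mathrm{in~group}~t$}{
    $g_i=\nabla\ell(x_{t-1};z_i)$\;
    upload $b_i\in\{-1,1\}$ with mean $\tanh(\varepsilon/2)\,\|g_i\|\operatorname{sign}\inprod{U_i}{g_i}$\;
  }
  $\hat g=\big(S c_d\tanh(\varepsilon/2)\big)^{-1}\sum_i b_iU_i$\;
  $x_t=\textsc{ServerPass}(x_{t-1},\hat g,\eta_t,\text{fold }t)$ with $\eta_t=m^{-2^{-(t+1)}}/32$\;
}
\Return $x_R$\;
\BlankLine
$\textsc{ServerPass}(\bar x,\hat g,\eta,\{z_1,\ldots,z_m\})$:\;
$w_0=\bar x$\;
\For{$k=1,\ldots,m$}{
  $w_k=\Pi_\cX\big(w_{k-1}-\eta\,[\nabla\ell(w_{k-1};z_k)-\nabla\ell(\bar x;z_k)+\hat g]\big)$\;
}
\Return $\frac1m\sum_{k=1}^m w_k$\;
\end{algorithm}

The clients use a one-bit form of the randomizer in \cite{DJW18}. Here $c_d$ is the mean absolute value of one coordinate of a uniform unit vector. This coordinate has second moment $1/d$ and fourth moment at most $3/d^2$, so H\"older's inequality gives $c_d\ge(3d)^{-1/2}$.

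Suppose that $\|g_i\|\le1$. Each client speaks once and $\frac{1+\tanh(\varepsilon/2)}{1-\tanh(\varepsilon/2)}=e^\varepsilon$, so PSL is $\varepsilon$-LDP. By rotational symmetry, $\hat g$ is unbiased given $x_{t-1}$. For $\varepsilon\le1$ we have $\tanh(\varepsilon/2)\ge\varepsilon/3$, and therefore
\begin{align}
\Ept\|\hat g-\nabla F(x_{t-1})\|^2\le\nu^2\triangleq\frac{27d}{\varepsilon^2S}. \label{eq_nu}
\end{align}

\section{Convergence Results}\label{sec_results}

Subsection~\ref{subsec_intuition} explains what one round contributes. Subsection~\ref{subsec_main} gives the rates and the matching lower bounds.

\subsection{SL as a Correction to One Private Gradient}\label{subsec_intuition}

Let $f_0$ be the empirical loss on $\cD_0$ and let $\delta(x)=F(x)-F^*$. As noted in \cite{MLZ22}, the squared discrepancy $\|\nabla f_0(x)-\nabla F(x)\|^2$ at a fixed point is of order $1/n_0$. This leads to the error $n_0^{-1/2}$ of the server alone.

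Now suppose that $\nabla F(\bar x)$ is known, so that the server can subtract the discrepancy at $\bar x$. For convex $1$-smooth losses and fixed $x,\bar x\in\cX$, inequality \eqref{eq_var} in the appendix gives
\begin{align*}
\Ept\big\|\nabla f_0(x)-\nabla f_0(\bar x)+\nabla F(\bar x)-\nabla F(x)\big\|^2\le\frac{4\,(\delta(x)+\delta(\bar x))}{n_0}.
\end{align*}
One round should thus turn an error $\delta$ into $\sqrt{\delta/n_0}$. From a pretrained model this gives the sequence $n_0^{-1/2}$, $n_0^{-3/4}$, $n_0^{-7/8}$, and so on.

This scheme asks for very little in each round. With polynomially many clients, the server could also obtain gradients and Hessians at polynomially many points, or any other statistics. We will see that none of this improves the exponents.

\subsection{Convergence Analysis}\label{subsec_main}

We use two assumptions on the loss and none on $P$.

\begin{assumption}\label{as_lip}
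For every $z$, $\ell(\cdot;z)$ is convex on $\mathbb{R}^d$ and $1$-Lipschitz on $\cX$.
\end{assumption}

Under this assumption the excess risk never exceeds $2$. We write $\Elip$ for the value of \eqref{eq_minimax} over this class.

\begin{assumption}\label{as_smooth}
For every $z$, $\ell(\cdot;z)$ is $1$-smooth on $\mathbb{R}^d$.
\end{assumption}

Logistic regression with features in the unit ball satisfies both assumptions. We write $\Esm$ for the value of \eqref{eq_minimax} over the losses that satisfy both.

Our first result bounds the error of PSL.

\begin{theorem}\label{thm_few}
Let Assumptions~\ref{as_lip} and~\ref{as_smooth} hold, with $\varepsilon\le1$, $N\ge R\ge1$ and $n_0\ge K$. Then
\begin{align*}
\Ept F(x_R)-F^*\le256\,\lfloor n_0/K\rfloor^{-1+2^{-K}}+8\nu .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf_few}.
\end{IEEEproof}

When $R$ is large, splitting $\cD_0$ into $K$ folds is wasteful. Reusing the folds inside an accelerated outer loop gives the following bounds.

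\begin{theorem}\label{thm_many}
Let $\varepsilon\le1$, $R\ge1$, $N\ge C(2n_0Kd)^{19}/\varepsilon^2$ and $J=\lceil11\log_2(2n_0Kd)\rceil$. Then
\begin{align*}
\Esm\le CJ^3\,\frac{n_0^{-1+2^{-K}}}{K^2},\qquad \Elip\le\frac{CJ^3}{K\sqrt{n_0}} .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf_many}.
\end{IEEEproof}

We have not optimized the polynomial in the condition on $N$. Our main theorem shows that these rates cannot be improved.

\begin{theorem}\label{thm_lower}
The following hold for every $R\ge0$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $n_0^{2^{-K}}\ge8$ and $d\ge CK\ln\big(K(2+N\varepsilon)\big)$, then
\begin{align}
\Esm\ge c\,\frac{n_0^{-1+2^{-K}}}{K^2}. \label{eq_lower}
\end{align}
\item[(b)] If $d\ge Cn_0^3K^5\ln\big(n_0K(2+N\varepsilon)\big)$, then \eqref{eq_lower} holds for every $n_0\ge1$, and $\Elip\ge c/(K\sqrt{n_0})$.
\end{itemize}
\end{theorem}
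\begin{IEEEproof}
See Appendices~\ref{pf_a} and~\ref{pf_b}.
\end{IEEEproof}

For large $d$, Theorems~\ref{thm_many} and~\ref{thm_lower}(b) both apply to every $N$ between a polynomial and an exponential in $d$. In that range they determine $\Esm$ and $\Elip$ within a factor $\mathcal{O}(J^3)$. For fixed $R$, Theorems~\ref{thm_few} and~\ref{thm_lower}(a) leave no logarithmic gap. Since extra server samples can always be ignored, they give the following.

\begin{corollary}\label{cor}
Fix $R\ge1$, let $\varepsilon\le1$, and let $\alpha$ be sufficiently small. Under Assumptions~\ref{as_lip} and~\ref{as_smooth}, excess risk $\alpha$ is attainable in $R$ rounds with
\begin{align*}
n_0=\mathcal{O}\Big(\alpha^{-\frac{2^{R+1}}{2^{R+1}-1}}\Big),\qquad N=\mathcal{O}\Big(\frac{d}{\varepsilon^2\alpha^2}\Big).
\end{align*}
If $n_0$ is smaller than this by a sufficiently large factor depending only on $R$, then every $R$-round protocol needs $N\varepsilon\ge e^{\Omega(d)}$ in the worst case as $d\to\infty$.
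\end{corollary}

Several remarks are in order. First, the one-round protocol uses the same order of clients as the interactive procedure in the Introduction. Both sources of data are needed: the server alone would require $\Omega(\alpha^{-2})$ samples, and the clients alone would have to be exponentially many.

Second, about $\log_2\log_2n_0$ rounds bring the error down to $\operatorname{polylog}(n_0)/n_0$. By \eqref{eq_lower}, $(1-o(1))\log_2\log_2n_0$ rounds are also necessary for this.

Third, Theorem~\ref{thm_lower} extends to non-private protocols in which each client sends $B$ bits. Flipping each bit with probability $\eta\le1/2$ makes such a protocol $B\ln(1/\eta)$-LDP and changes its excess risk by at most $2NB\eta$. Choosing $\eta$ so that this is half of the lower bound affects only the logarithms in the conditions on $d$.

Finally, the experiments in \cite{MLZ22} favor incremental SL over SL performed in parallel with the clients. In our setting the advantage of taking turns can be proved.

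\begin{theorem}\label{thm_parallel}
Let $d\ge C\ln(2+N\varepsilon)$. Among one-round protocols whose broadcast does not depend on $\cD_0$, the minimax excess risk under Assumptions~\ref{as_lip} and~\ref{as_smooth} is at least $c/\sqrt{n_0}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf_parallel}.
\end{IEEEproof}

\section{Hard Instances}\label{sec_hard}

We now describe the two families of instances behind Theorem~\ref{thm_lower}. In both, the minimizer encodes a path through large random tables. If $d$ exceeds the dimension of an instance, the loss ignores the remaining coordinates.

\subsection{Setup}\label{subsec_tables}

\underline{\em Tables:} Let $\cC$ be an alphabet of size $Q$. There are $K$ finite tables $\phi_1,\ldots,\phi_K$, whose entries are independent and uniform on $\cC$. They define a path $v_j=\phi_j(u_j)$. The first address $u_1$ is fixed. For $j\ge2$, the address $u_j$ is a fixed function of $(v_1,\ldots,v_{j-1})$ from which $v_{j-1}$ can be recovered.

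\underline{\em Samples:} Each table is owned by one {\em type}, and consecutive tables have different owners. A sample consists of a type, drawn independently of the tables, and one finite-valued observation of every entry of every table that this type owns. Given the tables and the types, all observations are independent. The law of an observation of $\phi_j(u)$ depends only on $j$ and the value $\phi_j(u)$.

\underline{\em Lists:} Fix the types of all $n_0+N$ samples and an integer $\Lambda\ge1$. Consider the server's observations of one entry of $\phi_j$. Let $\beta_j$ be the largest probability with which a list of $\Lambda$ symbols computed from these observations contains that entry.

The next lemma says that a round advances the path by only one table, although the server has partial information about all entries from the start.

\begin{lemma}\label{lem_pointer}
Suppose that $\Lambda\ge32K^2N\varepsilon$ and $\beta_j\le1/(8K)$ for all $j\in[K]$. Then any list of at most $\Lambda$ symbols computed by the server after an $R$-round $\varepsilon$-LDP protocol contains $v_K$ with probability at most $1/4$.
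\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{pf_pointer}.
\end{IEEEproof}

\subsection{Scenario 1: Few Rounds}\label{subsec_s1}

Here the server sees many noisy copies of the tables. Later tables are sampled more rarely and with less noise. Assume that $n_0^{2^{-K}}\ge8$.

\underline{\em Tables:} Set $\Lambda=\lceil32K^2(1+N\varepsilon)\rceil$ and $q=\lceil64\ln(64K^2\Lambda)\rceil$. Let $\cC$ be a maximal subset of $\{\pm q^{-1/2}\}^q$ in which distinct elements have inner product at most $1/4$. By Hoeffding's inequality each element excludes at most an $e^{-q/32}$ fraction of the cube, so $Q\ge e^{q/32}$. Table $\phi_1$ has a single entry. For $j\ge2$, table $\phi_j$ is indexed by $\cC$ and $u_j=v_{j-1}$.

\underline{\em Samples:} Let $\kappa=1/8$ and $b=1/(256Kn_0)$, and define
\begin{align}
p_1=1/2,\qquad\theta_j=\sqrt{b/p_j},\qquad p_{j+1}=\kappa\theta_jp_j\quad(j\in[K]). \label{eq_rec}
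\end{align}
Solving the recursion gives
\begin{align}
p_{j+1}=\kappa^2b\,\Big(\frac{p_1}{\kappa^2b}\Big)^{2^{-j}}\ge\kappa^2b\,n_0^{2^{-j}},\qquad 0\le j\le K. \label{eq_p}
\end{align}
For $j\le K$ this shows $p_j\ge64\kappa^2b=b$. Hence $\theta_j\le1$, $p_{j+1}\le p_j/8$ and $\sum_jp_j<1$.

A sample has type $j\in[K]$ with probability $p_j$, and type $0$ otherwise. Type $j$ owns $\phi_j$. Its observation $X_u$ of $\phi_j(u)$ is obtained by flipping each sign independently with probability $(1-\theta_j)/2$. Thus $\|X_u\|=1$ and $\Ept X_u=\theta_j\phi_j(u)$.

\underline{\em Loss:} Write $y=\sqrt K\,x=(y_1,\ldots,y_K)$ with $y_j\in\mathbb{R}^q$. Set $A=1/(4\sqrt{1+\kappa^2})$ and $\Delta=Ap_{K+1}$. Let $H(t)=t^2/2$ for $0\le t\le1/4$ and $H(t)=t/4-1/32$ for $t>1/4$.

For type $0$ let $h(y;z)=0$. For type $1$, with observation $X$, let $h(y;z)=-A\kappa\inprod{X}{y_1}$. For type $j\ge2$ let
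\begin{align*}
h(y;z)=H\big(\dist((y_{j-1},y_j),\mathcal{P}_z)\big),\qquad
\mathcal{P}_z=\big\{(w,w'):\inprod{u}{w}-\kappa\inprod{X_u}{w'}\le\tfrac12\ \text{ for all }u\in\cC\big\}.
\end{align*}
The loss is
\begin{align}
\ell(x;z)=\frac1{2K}\Big(h(y;z)+\frac\Delta2\|y_K\|^2\Big). \label{eq_loss1}
\end{align}
The polyhedron $\mathcal{P}_z$ contains the origin, and $H\circ\dist$ is the Moreau envelope of $\frac14\dist$. So $h$ is convex, $1$-smooth and $\frac14$-Lipschitz. As $\Delta\le1$, the loss satisfies Assumptions~\ref{as_lip} and~\ref{as_smooth}.

When $y_{j-1}=v_{j-1}$, the samples of type $j$ pull $y_j$ toward $v_j$ on average, and they push back on $y_{j-1}$. The recursion \eqref{eq_rec} balances these forces exactly.

\subsection{Scenario 2: Many Rounds}\label{subsec_s2}

Here observations are exact, but most types do not occur in $\cD_0$. Set
\begin{align*}
s=\min\{4n_0,2K\},\qquad k=s\lceil2K/s\rceil,\qquad W=\lceil4n_0/s\rceil,\qquad M=Ws .
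\end{align*}
Then $2K\le k\le4K$ and $4n_0\le M\le8n_0$.

\underline{\em Tables:} Let $\Lambda=\max\{16kW,\lceil32K^2N\varepsilon\rceil\}$ and $\cC=[Q]$ with $Q=8K\Lambda$. There are $W$ independent {\em chains}. Each has $k$ uniformly random tables $\phi_j:\cC^{j-1}\to\cC$. They define strings $w_j=(w_{j-1},\phi_j(w_{j-1}))$, starting from the empty string $w_0$.

\underline{\em Samples:} Each chain has $s$ types of its own, and its $j$-th table is owned by type $j\bmod s$. A sample is one of the $M$ types, chosen uniformly, together with all the tables that it owns.

\underline{\em Loss:} Let $\mu=1/(16k^2W)$ and $q=\lceil4(k+1)\mu^{-2}\ln Q\rceil$. Assign a unit vector $e_w\in\mathbb{R}^q$ to each nonempty string $w$ of length at most $k$, so that $|\inprod{e_w}{e_{w'}}|\le\mu$ for $w\ne w'$. Random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

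The model $x$ has one block in $\mathbb{R}^q$ per chain. For a given chain, write its block as $ay$, where $a=(2kW)^{-1/2}$. With $\tau=1/(4k)$, attach the following constraints to its tables:
\begin{align}
\phi_1:\ \ 1-\inprod{e_{w_1}}{y}\le\tau;\qquad\quad
\phi_j\ (j\ge2):\ \ \inprod{e_w-e_{(w,\phi_j(w))}}{y}\le\tau\ \text{ for all }w\in\cC^{j-1}. \label{eq_links}
\end{align}
Let $\mathcal{P}_z$ be the set of models that satisfy the constraints of the tables in $z$. The nonsmooth loss is $\dist(x,\mathcal{P}_z)$, and the smooth loss is $\frac14\dist(x,\mathcal{P}_z)^2$.

\section{Conclusions}\label{sec_conclusion}

We determined how a small server dataset substitutes for interaction in locally private convex learning. For smooth losses, pretraining followed by one private gradient and one more pass at the server is optimal among all one-round protocols. Repeating the last two steps is optimal for every fixed number of rounds. Without smoothness, rounds reduce the error only in proportion to their number.

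Several questions remain. A factor $J^3$ separates our bounds when $R$ grows. We treated pure LDP, with server samples that are unprotected and drawn from the clients' distribution. Also, our hard losses are not generalized linear, and smaller server datasets may suffice for that subclass.

\begin{thebibliography}{99}

\bibitem{AS15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In {\em NeurIPS}, 2015.

\bibitem{Blender17} B.~Avent, A.~Korolova, D.~Zeber, T.~Hovden, and B.~Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. In {\em USENIX Security}, 2017.

\bibitem{BKNSS20} A.~Beimel, A.~Korolova, K.~Nissim, O.~Sheffet, and U.~Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. arXiv:1912.08951, 2019.

\bibitem{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In {\em STOC}, 2020.

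\bibitem{DJW18} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. {\em J. Amer. Statist. Assoc.}, 113, 2018.

\bibitem{JKSW25} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

\bibitem{JZ13} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In {\em NeurIPS}, 2013.

\bibitem{JMR20} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In {\em SODA}, 2020.

\bibitem{KLNRS11} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em SIAM J. Comput.}, 40(3), 2011.

\bibitem{Lan12} G.~Lan. An optimal method for stochastic composite optimization. {\em Math. Program.}, 133, 2012.

\bibitem{LLMY17} J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. {\em J. Mach. Learn. Res.}, 18, 2017.

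\bibitem{LLHR24} A.~Lowy, Z.~Li, T.~Huang, and M.~Razaviyayn. Optimal differentially private model training with public data. arXiv:2306.15056, 2023.

\bibitem{MLZ22} V.~S. Mai, R.~J. La, and T.~Zhang. Federated learning with server learning: Enhancing performance for non-IID data. arXiv:2210.02614, 2022.

\bibitem{NW93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. {\em SIAM J. Comput.}, 22(1), 1993.

\bibitem{SSZ14} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In {\em ICML}, 2014.

\bibitem{STU17} A.~Smith, A.~Thakurta, and J.~Upadhyay. Is interaction necessary for distributed private learning? In {\em IEEE Symposium on Security and Privacy}, 2017.

\bibitem{SJM20} C.~Song, Y.~Jiang, and Y.~Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. In {\em NeurIPS}, 2020.

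\bibitem{SXW22} J.~Su, J.~Xu, and D.~Wang. On PAC learning halfspaces in non-interactive local privacy model with public unlabeled data. In {\em ACML}, 2022.

\bibitem{UMBGA24} E.~Ullah, M.~Menart, R.~Bassily, C.~Guzm\'an, and R.~Arora. Public-data assisted private stochastic optimization: Power and limitations. In {\em NeurIPS}, 2024.

\bibitem{WGSX20} D.~Wang, M.~Gaboardi, A.~Smith, and J.~Xu. Empirical risk minimization in the non-interactive local model of differential privacy. {\em J. Mach. Learn. Res.}, 21, 2020.

\bibitem{WZGX21} D.~Wang, H.~Zhang, M.~Gaboardi, and J.~Xu. Estimating smooth GLM in non-interactive local differential privacy model with public unlabeled data. In {\em ALT}, 2021.

\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\em NeurIPS}, 2016.

\bibitem{XZ14} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. {\em SIAM J. Optim.}, 24(4), 2014.

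\end{thebibliography}

\appendices

\section{Proofs}\label{sec_proofs}

The upper bounds rest on two lemmas. The first is a published result. The second adapts the analysis of \cite{XZ14} to an inexact gradient $\hat g$, and we prove it below.

\begin{lemma}[Lan \cite{Lan12}]\label{lem_lan}
Let $\Phi$ be convex and $\lambda$-smooth on $\cX$. Suppose that an oracle returns conditionally unbiased estimates of $\nabla\Phi$ with mean squared error at most $\sigma^2$. There is a method that makes $T$ queries in $\cX$ and returns $\bar y\in\cX$ with $\Ept\Phi(\bar y)-\min_\cX\Phi\le C(\lambda/T^2+\sigma/\sqrt T)$.
\end{lemma}

\begin{lemma}\label{lem_pass}
Let the losses $\psi(\cdot;z)$ be convex and $L$-smooth on $\mathbb{R}^d$, with mean $\Psi$. Let $x^*$ minimize $\Psi$ on $\cX$, and let $\delta=\Psi-\Psi(x^*)$. Fix $\bar x\in\cX$, $\hat g\in\mathbb{R}^d$ and $\eta\le1/(8L)$. The output $x^+$ of \textsc{ServerPass}, run with $\psi$ on $m$ independent samples, satisfies
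\begin{align*}
\Ept\,\delta(x^+)\le\frac{\|\bar x-x^*\|^2}{\eta m}+16L\eta\,\delta(\bar x)+4\|\hat g-\nabla\Psi(\bar x)\| .
\end{align*}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem_pass}}

Convexity and smoothness of each loss, together with $\inprod{\nabla\Psi(x^*)}{x-x^*}\ge0$, give for $x\in\cX$
\begin{align*}
\Ept\|\nabla\psi(x;z)-\nabla\psi(x^*;z)\|^2\le2L\big(\delta(x)-\inprod{\nabla\Psi(x^*)}{x-x^*}\big)\le2L\delta(x).
\end{align*}
Consequently,
\begin{align}
\Ept\|\nabla\psi(x;z)-\nabla\psi(\bar x;z)\|^2\le4L\big(\delta(x)+\delta(\bar x)\big). \label{eq_var}
\end{align}
Write the $k$-th search direction as $G_k=\nabla\Psi(w_{k-1})+e+\xi_k$, where $e=\hat g-\nabla\Psi(\bar x)$. Given the past, $\xi_k$ has mean zero, and its second moment is bounded by \eqref{eq_var} with $x=w_{k-1}$.

Let $D_k=\|w_k-x^*\|^2$. Smoothness and convexity of $\Psi$, the projection step, and Young's inequality give, respectively,
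\begin{align*}
\delta(w_k)&\le\inprod{\nabla\Psi(w_{k-1})}{w_k-x^*}+\tfrac L2\|w_k-w_{k-1}\|^2,\\
\inprod{G_k}{w_k-x^*}&\le\tfrac1{2\eta}\big(D_{k-1}-D_k-\|w_k-w_{k-1}\|^2\big),\\
-\inprod{\xi_k}{w_k-w_{k-1}}&\le\eta\|\xi_k\|^2+\tfrac1{4\eta}\|w_k-w_{k-1}\|^2 .
\end{align*}
We also have $|\inprod{e}{w_k-x^*}|\le2\|e\|$, $\Ept\inprod{\xi_k}{w_{k-1}-x^*}=0$ and $L/2\le1/(4\eta)$. Combining these,
\begin{align*}
\Ept\,\delta(w_k)\le\tfrac1{2\eta}\Ept[D_{k-1}-D_k]+4L\eta\big(\Ept\,\delta(w_{k-1})+\delta(\bar x)\big)+2\|e\| .
\end{align*}
Summing over $k$ and using $4L\eta\le1/2$ yields
\begin{align*}
\textstyle\sum_{k=1}^m\Ept\,\delta(w_k)\le D_0/\eta+8L\eta(m+1)\delta(\bar x)+4m\|e\| .
\end{align*}
Divide by $m$ and apply Jensen's inequality.

\subsection{Proof of Theorem~\ref{thm_few}}\label{pf_few}

Let $\delta_t=\Ept F(x_t)-F^*$. We show by induction that $\delta_t\le256\,m^{-1+2^{-(t+1)}}+8\nu$. The standard bound for projected SGD gives $\delta_0\le m^{-1/2}$.

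For $t\ge1$ put $u=m^{2^{-(t+1)}}\ge1$. Then $\eta_t=1/(32u)$, and the induction hypothesis reads $\delta_{t-1}\le256u^2/m+8\nu$. Fold $t$ is independent of $(x_{t-1},\hat g)$. Lemma~\ref{lem_pass} with $L=1$ and \eqref{eq_nu} therefore give
\begin{align*}
\delta_t\le\frac{128u}m+\frac1{2u}\Big(\frac{256u^2}m+8\nu\Big)+4\nu\le\frac{256u}m+8\nu .
\end{align*}

\subsection{Proof of Theorem~\ref{thm_many}}\label{pf_many}

As in PSL, each round uses a new group of $S$ clients, so all protocols below are $\varepsilon$-LDP. Put $\zeta=(2n_0Kd)^{-9}$. The conditions on $J$ and $N$ ensure that $2^{1-J}+8\nu\le\zeta$.

Suppose first that $R<2J$, so that $K\le2J$. Theorem~\ref{thm_few} gives $\Esm\le CKn_0^{-1+2^{-K}}$ when $n_0\ge K$, and this bound is trivial when $n_0<K$. SGD at the server gives $\Elip\le n_0^{-1/2}$. Both claims follow.

Now let $R\ge2J$. We show that losses which satisfy Assumption~\ref{as_lip} and are $L$-smooth on $\mathbb{R}^d$, with $L\ge1$, admit a protocol with
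\begin{align}
\Ept F(\hat x)-F^*\le\frac{CLJ^3}{n_0K^2}. \label{eq_many}
\end{align}
Taking $L=1$ gives the claim for $\Esm$. For $\Elip$, extend each loss from $\cX$ to a convex $1$-Lipschitz function on $\mathbb{R}^d$ and replace it by its $L$-smooth Moreau envelope. This changes its values by at most $1/(2L)$, and $L=K\sqrt{n_0}$ gives the claim.

If $n_0<1024J$, then \eqref{eq_many} follows from Lemma~\ref{lem_lan} applied to $F$ with $T=R$ and $\sigma=\nu$. Otherwise, split $\cD_0$ into $J$ folds of size $m=\lfloor n_0/J\rfloor\ge1024$, and set $\lambda=1024L/m\in[1/n_0,L]$.

{\em Inner loop.} For $y\in\cX$ let $\Psi_y(x)=F(x)+\frac\lambda2\|x-y\|^2$. Denote its minimizer on $\cX$ by $p(y)$ and its minimum value by $\Phi(y)$. Define $\mathsf{A}(y)$ by starting at $y$ and running $J$ rounds of PSL on the regularized losses, one round per fold, with step size $\eta=1/(128L)$. The server adds the known gradient of the regularizer to each estimate $\hat g$.

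The regularized losses are $2L$-smooth. With $\delta=\Psi_y-\Phi(y)$, strong convexity gives $\|\bar x-p(y)\|^2\le2\delta(\bar x)/\lambda$. By Lemma~\ref{lem_pass}, each round multiplies the expected error by at most $2/(\lambda\eta m)+32L\eta=1/2$ and adds at most $4\nu$. The initial error is at most $2$. Hence, for every $y$ independent of $\cD_0$,
\begin{align}
\Ept\big[\Psi_y(\mathsf{A}(y))-\Phi(y)\big]\le\zeta,\qquad\Ept\|\mathsf{A}(y)-p(y)\|\le\sqrt{2\zeta/\lambda}. \label{eq_inner}
\end{align}

{\em Outer loop.} The Moreau envelope $\Phi$ is convex and $\lambda$-smooth, with $\nabla\Phi(y)=\lambda(y-p(y))$ and $\min_\cX\Phi=F^*$. Let $T=\lfloor R/J\rfloor-1\ge K/(3J)$. Run the method of Lemma~\ref{lem_lan} for $T$ queries. Answer a query $y$ by $\lambda(y-\mathsf{A}(y)+Z)$, where $Z\sim\mathcal{N}(0,\varsigma^2I)$ is drawn anew each time and $\varsigma^2=1/(T^3d)$. Return $\hat x=\mathsf{A}(\bar y)$. All calls to $\mathsf{A}$ use the same folds, and the protocol takes $(T+1)J\le R$ rounds.

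Following \cite{JKSW25}, compare this with an ideal run whose answers are $\lambda(y-p(y)+Z)$. The ideal queries and the ideal $\bar y$ are independent of $\cD_0$. Since $F\le\Psi_{\bar y}$, Lemma~\ref{lem_lan} with $\sigma=\lambda T^{-3/2}$ and \eqref{eq_inner} bound the excess risk of the ideal run by $C\lambda/T^2+\zeta$.

Two Gaussians with covariance $\varsigma^2I$ and means at distance $r$ have total variation distance at most $r/(2\varsigma)$. While the two runs agree, couple their next answers maximally, conditionally on $\cD_0$, the past and the value of $\mathsf{A}(y)$. Applying \eqref{eq_inner} at the ideal queries shows that the runs ever separate with probability at most
\begin{align*}
\frac T{2\varsigma}\sqrt{2\zeta/\lambda}=T^{5/2}\sqrt{\frac{d\zeta}{2\lambda}}\le\frac\lambda{T^2}.
\end{align*}
The last step uses $\lambda\ge1/n_0$ and $T\le K$, which also give $\zeta\le\lambda/T^2$. As the excess risk never exceeds $2$, the real run has excess risk at most $C\lambda/T^2$. This proves \eqref{eq_many}.

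\subsection{Proof of Lemma~\ref{lem_pointer}}\label{pf_pointer}

Fix the server's seed in addition to the types. Let $T_r$ be the messages of rounds $1,\ldots,r$, and let
\begin{align*}
\mathcal{G}_r=(\cD_0,T_r,v_1,\ldots,v_r),\qquad r=0,\ldots,R .
\end{align*}
For a law $\rho$ on $\cC$, let $\topm(\rho)$ be the largest mass that it gives to a set of at most $\Lambda$ symbols. Define
\begin{align*}
a_r=\Ept\,\topm\big(\text{law of }v_r\text{ given }\mathcal{G}_{r-1}\big).
\end{align*}
Then $a_1=\beta_1$. The server's list is a function of $\mathcal{G}_R$, so it contains $v_K$ with probability at most $a_K$. We prove that
\begin{align}
a_{r+1}\le a_r+\beta_{r+1}+\sqrt{N\varepsilon/(2\Lambda)},\qquad r\in[R]. \label{eq_step}
\end{align}
Summing these inequalities gives $a_K\le1/8+1/8$, as required.

{\em Step 1: The transcript affects few entries.} Let $\pi_u$ be the law of $\phi_{r+1}(u)$ given the server's observations of that entry. The symbols $v_1,\ldots,v_r$ depend only on the first $r$ tables. Thus, given $(\cD_0,v_1,\ldots,v_r)$, the table $\phi_{r+1}$ has the product law $\pi=\bigotimes_u\pi_u$.

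Let $\rho$ be the law of this table given $\mathcal{G}_r$, with marginals $\rho_u$. For fixed $\cD_0$, the probability of any value of $T_r$ changes by a factor of at most $e^{N\varepsilon}$ when all clients' samples are changed. The same bound holds between any two mixtures over these samples. Bayes' rule therefore gives $\rho\le e^{N\varepsilon}\pi$. Since $\pi$ is a product law,
\begin{align*}
\textstyle\sum_u\KL(\rho_u\|\pi_u)\le\KL(\rho\|\pi)\le N\varepsilon .
\end{align*}
So the set $\mathcal{B}=\{u:\KL(\rho_u\|\pi_u)>N\varepsilon/\Lambda\}$ has at most $\Lambda$ elements.

The address $u_{r+1}$ is a function of $\mathcal{G}_r$, so $a_{r+1}=\Ept\,\topm(\rho_{u_{r+1}})$. By Pinsker's inequality,
\begin{align}
a_{r+1}\le\Prb(u_{r+1}\in\mathcal{B})+\Ept\,\topm(\pi_{u_{r+1}})+\sqrt{N\varepsilon/(2\Lambda)}. \label{eq_three}
\end{align}
Unconditionally, $u_{r+1}$ is independent of $\phi_{r+1}$ and of the server's observations of it. Hence the middle term equals $\beta_{r+1}$.

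{\em Step 2: The path is unlikely to visit those entries.} For each type $t$, let $Y_t$ consist of the tables that it owns and the samples of the clients of that type. Let $M_t$ be the messages of these clients in round $r$.

For a fixed value of $\mathcal{G}_{r-1}$, the joint probability of that value and $(Y_t,M_t)_t$ is a product of four kinds of factors: the priors of the tables, the likelihoods of the individual samples, the likelihoods of the individual messages, and the indicators of $\phi_j(u_j)=v_j$ for $j<r$. The broadcasts through round $r$ are determined by $\mathcal{G}_{r-1}$, so each factor involves at most one pair $(Y_t,M_t)$. These pairs are therefore independent given $\mathcal{G}_{r-1}$.

Let $t$ be the owner of $\phi_{r+1}$. The address $u_r$ is determined by $\mathcal{G}_{r-1}$, and $\phi_r$ has a different owner. So, given $\mathcal{G}_{r-1}$, the symbol $v_r$ and the round-$r$ messages of the other types are jointly independent of $(Y_t,M_t)$. It follows that $\rho$, and hence $\mathcal{B}$, is a function of $(\mathcal{G}_{r-1},M_t)$. It also follows that $\mathcal{B}$ is independent of $v_r$ given $\mathcal{G}_{r-1}$.

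An address determines the preceding symbol. Thus $u_{r+1}\in\mathcal{B}$ forces $v_r$ to lie in a list of at most $\Lambda$ symbols determined by $\mathcal{B}$. This gives $\Prb(u_{r+1}\in\mathcal{B})\le a_r$, and \eqref{eq_step} follows from \eqref{eq_three}.

\subsection{Proof of Theorem~\ref{thm_lower}(a)}\label{pf_a}

We use the instance of \S~\ref{subsec_s1}, whose dimension $Kq$ is at most $d$. It suffices to bound the excess risk on average over the tables.

{\em The minimizer.} Fix the tables and let $y^*=(v_1,\ldots,v_K)$. The corresponding model $y^*/\sqrt K$ has norm $1$.

Consider a sample $z$ of type $j\ge2$, and write $u=v_{j-1}$ and $X=X_u$. The point $(v_{j-1},v_j)$ violates the constraint indexed by $u$ by the amount
\begin{align*}
\omega=\tfrac12-\kappa\inprod X{v_j}\in[\tfrac38,\tfrac58].
\end{align*}
Its projection onto that halfspace is $((1-t)u,\ v_j+t\kappa X)$, where $t=\omega/(1+\kappa^2)\in(0,1)$. At the projected point, the left side of every other constraint is at most $\frac14+\kappa(1+\kappa)<\frac12$. So this point is also the projection onto $\mathcal{P}_z$.

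The distance to $\mathcal{P}_z$ is $\omega/\sqrt{1+\kappa^2}>1/4$, where $H$ has slope $1/4$. Hence the gradient of $h(\cdot;z)$ at $y^*$, in blocks $(j-1,j)$, is $A\,(v_{j-1},-\kappa X)$. Its mean is $A\,(v_{j-1},-\kappa\theta_jv_j)$. For type $1$, the mean gradient is $-A\kappa\theta_1v_1$ in block $1$.

Let $\tilde F(y)=\Ept h(y;z)+\frac\Delta2\|y_K\|^2$. By \eqref{eq_rec} and the choice $\Delta=Ap_{K+1}$, the $j$-th block of $\nabla\tilde F(y^*)$ is
\begin{align*}
A\,(p_{j+1}-\kappa\theta_jp_j)\,v_j=0\qquad\text{for every }j\in[K].
\end{align*}
Since $\Ept h(\cdot;z)$ is convex, $y^*$ is a minimizer, and \eqref{eq_loss1} gives
\begin{align}
F(x)-F^*\ge\frac\Delta{4K}\|y_K-v_K\|^2 . \label{eq_growth}
\end{align}

{\em The server's information.} Let $n_j$ be the number of server samples of type $j$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $n_j\le4Kn_0p_j$ for all $j\in[K]$. Fix types with this property. Then $n_j\theta_j^2\le4Kn_0b=1/64$.

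Consider the likelihood ratio of $n_j$ observations of an entry with respect to uniformly random signs. Its second moment under the uniform law is $(1+\theta_j^2)^{qn_j}\le e^{q/64}$. If the observations were uniformly random, any list of size $\Lambda$ would contain the entry with probability at most $\Lambda/Q$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\beta_j\le\sqrt{e^{q/64}\Lambda/Q}\le\sqrt{\Lambda e^{-q/64}}\le\frac1{8K}.
\end{align*}

By Lemma~\ref{lem_pointer}, the element of $\cC$ nearest to the last block $\hat y_K$ of the output equals $v_K$ with probability at most $1/4$. Distinct elements of $\cC$ are at squared distance at least $3/2$, so otherwise $\|\hat y_K-v_K\|^2\ge3/8$. Averaging over the types, this event has probability at least $9/16$. From \eqref{eq_growth} and \eqref{eq_p},
\begin{align*}
\Ept[F(\hat x)-F^*]\ge\frac9{16}\cdot\frac38\cdot\frac{Ap_{K+1}}{4K}\ge c\,\frac{n_0^{-1+2^{-K}}}{K^2}.
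\end{align*}

\subsection{Proof of Theorem~\ref{thm_lower}(b)}\label{pf_b}

We use the instance of \S~\ref{subsec_s2}. Since $W\le2n_0$, its dimension $Wq=\mathcal{O}(W^3k^5\ln Q)$ is at most $d$.

{\em The minimizer.} In each chain take $y^*=\sum_{j=1}^ke_{w_j}$. Then $\|y^*\|^2\le k+k^2\mu\le2k$, so the resulting model lies in $\cX$.

The product $\inprod{e_w}{y^*}$ is within $k\mu$ of $1$ if $w$ is on the path, and within $k\mu$ of $0$ otherwise. A string $w\in\cC^{j-1}$ is on the path exactly when $(w,\phi_j(w))$ is. As $2k\mu\le\tau$, all constraints \eqref{eq_links} hold. Thus every $\mathcal{P}_z$ meets $\cX$, and $F^*=0$ for both losses. In particular $\dist(x,\mathcal{P}_z)\le2$ on $\cX$. So the nonsmooth loss satisfies Assumption~\ref{as_lip}, and the smooth loss satisfies both assumptions.

{\em The cost of a missed string.} Say that $x$ {\em fails} on a chain if $\inprod{e_{w_i}}y\le1/2$ for some $i\in[k]$. For $j\le i$, let $r_j$ be the left side minus the right side of the constraint of $\phi_j$ on the path. These quantities telescope:
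\begin{align*}
\textstyle\sum_{j\le i}r_j=1-\inprod{e_{w_i}}y-i\tau\ge1/4 .
\end{align*}
For a type $z$ of this chain, add up the path constraints with $j\le i$ that it owns. The sum is a valid inequality for $\mathcal{P}_z$. Since $s\ge2$, its normal vector is a signed sum of at most $2k/s\le k$ distinct vectors $e_w$. Its squared norm is thus at most $(2k/s)(1+k\mu)\le4k/s$. It follows that $\dist(x,\mathcal{P}_z)$ is at least $a\sqrt{s/(4k)}$ times the sum of the corresponding $r_j$. Summing over the $s$ types of a failed chain,
\begin{align}
\textstyle\sum_z\dist(x,\mathcal{P}_z)\ge\frac a8\sqrt{s/k}. \label{eq_cost}
\end{align}

{\em The probability of failure.} Fix the types of all samples. Call a chain {\em good} if at most $s/2$ of its types occur in $\cD_0$. Since $n_0\le Ws/4$, at least $W/2$ chains are good.

In a good chain, at least $k/2\ge K$ tables are owned by types absent from $\cD_0$. Let $j_1<\cdots<j_K$ be the first $K$ of them. If $K\ge2$, then $s\ge4$ and at least two types are absent. Ownership is cyclic, so consecutive tables in this subsequence have different owners.

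Condition on all the other tables of all chains. The remaining $K$ tables fit the setup of \S~\ref{subsec_tables}. The address in the $r$-th of them is $w_{j_r-1}$, which is a function of the path symbols read from the first $r-1$ of them and contains those symbols. The server has no observations of these tables, so each $\beta_r$ equals $\Lambda/Q=1/(8K)$.

Suppose that $\Lambda'$ strings $w$ of length $j_K$ satisfy $\inprod{e_w}{\hat y}>1/2$. Since $\|\hat y\|^2\le a^{-2}=2kW$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Lambda'^2/4\le2kW(\Lambda'+\Lambda'^2\mu)\le2kW\Lambda'+\Lambda'^2/8 .
\end{align*}
So $\Lambda'\le16kW\le\Lambda$. Apply Lemma~\ref{lem_pointer} to the list of last symbols of these strings. With probability at least $3/4$, the string $w_{j_K}$ is not among them, and then $\hat x$ fails on the chain.

The expected number of failed chains is therefore at least $3W/8$. For the nonsmooth loss, \eqref{eq_cost} gives
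\begin{align*}
\Ept F(\hat x)\ge\frac1M\cdot\frac{3W}8\cdot\frac a8\sqrt{\frac sk}=\frac3{64k\sqrt{2M}}\ge\frac1{400K\sqrt{n_0}} .
\end{align*}

This bound on the mean distance holds for the output of every protocol. Jensen's inequality then gives $\Esm\ge c/(n_0K^2)$, which implies \eqref{eq_lower} when $n_0^{2^{-K}}<8$. In the remaining case, \eqref{eq_lower} follows from part (a).

\subsection{Proof of Theorem~\ref{thm_parallel}}\label{pf_parallel}

Use the instance of \S~\ref{subsec_s1} with $K=2$, but set $\theta_1=1$. The rest of \eqref{eq_rec} gives $p_2=1/16$, $\theta_2=4\sqrt b\le1$ and $p_3=\sqrt b/32$. No condition on $n_0$ is needed, and \eqref{eq_growth} holds as before with $\Delta=Ap_3\ge c/\sqrt{n_0}$.

With probability at least $3/4$, the types satisfy $n_2\le4Kn_0p_2$, and then $\beta_2\le1/16$. Fix such types and the seed, and consider \eqref{eq_three} with $r=1$.

The broadcast does not depend on $\cD_0$. Hence $\phi_2$, the samples of type $2$ and the messages of the clients of type $2$ are jointly independent of all other variables. The set $\mathcal{B}$ is a function of the server's type-$2$ samples and these messages, so it is independent of $u_2=v_1$. Therefore $\Prb(u_2\in\mathcal{B})\le\Lambda/Q\le1/16$, and \eqref{eq_three} gives $a_2\le1/4$. The last paragraph of Appendix~\ref{pf_a} now yields an excess risk of at least $c\Delta\ge c/\sqrt{n_0}$.

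\end{document}
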